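# The Cost Error of Sampling-Based Motion Planning under Differential Constraints: Sparse Roadmaps in the Regular Driftless Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planners DPRM\* and DFMT\* are asymptotically optimal for driftless control-affine systems. This paper determines how large their error is. We consider regular systems of dimension at least three, $N$ uniform samples, and a mean degree $k$ between a multiple of $\log N$ and a small power of $N$. When the control set is a ball or a polytope and some solution has positive clearance, we bound the returned cost above and below by deterministic problems in which the control set is replaced by a nonholonomic *floating body*. For arc length, this determines the error up to a constant factor for arbitrary obstacles and almost every feasible safety margin. The error is governed by a bracket invariant $H$ that is smaller than the homogeneous dimension $D$. When $H$ is constant, the error has order $k^{-2/H}$, and hence order $(\log N)^{-2/H}$ at the standard connection radius. A larger radius gives $O(N^{-2/(2D+H)}\log N)$.

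## I. Introduction

A sampling-based planner draws random configurations, joins nearby ones by locally optimal trajectories, and searches the resulting graph. Karaman and Frazzoli [2] showed that logarithmically many neighbors per sample suffice for convergence to the optimal cost, and later considered nonholonomic robots [3]. Building on [4], Schmerling, Janson and Pavone [1] gave a rigorous theory for driftless systems. Their algorithms DPRM\* and DFMT\* use $N$ samples and a connection radius $r$ of order $(\log N/N)^{1/D}$, where $D$ is the homogeneous dimension of the system.

The rate bounds of [1] control the probability of exceeding a *fixed* relative error. They do not give the size of the error as a function of $N$ and $r$. That paper closes by asking how the tuning parameters affect convergence, particularly for systems other than the Reeds–Shepp car.

Later work provides upper bounds through the dispersion of the samples [5], [6]. In terms of $k=Nr^D$, this argument gives an error of order $(\log N/k)^{1/D}+r$ for random samples, provided the optimal cost depends in a Lipschitz way on the clearance. The best radius then yields about $N^{-1/(2D)}$. Finer estimates exist without differential constraints, for roadmaps [7] and for hop distances in random geometric graphs [10]. Planners that propagate controls forward have separate guarantees [8], [9]. To our knowledge, no matching upper and lower bounds on the cost error were known for a nonholonomic roadmap.

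*Statement of Contributions*: We work with regular bracket-generating systems of dimension $n\ge3$, and with problems that have a solution of positive clearance. There are three results.

First, we identify the problem that the planners effectively solve (Theorem V.1). Suppose the control set is a ball or a polytope. Cut from it every cap of controls whose reachable set at scale $r$ is too small to be likely to contain a sample. For $k$ between the value used in [1] and $N^\theta$, where $\theta<1/(2D+1)$, the returned cost is bounded above and below by optimal costs for such reduced control sets. No regularity of the obstacles is needed.

Second, for arc length and the same range of $k$, we determine the error up to a constant factor for almost every safety margin (Theorem V.2).

Third, we express the error through an integer $H\in[n-1,D-1]$, computed from Lie brackets (Theorem V.3). For arc length and almost every margin, the error has order $k^{-2/H}$ in this range whenever $H$ is constant. It is $k^{-1}$ for a differential-drive robot and $k^{-2/5}$ for the growth vector of a rolling ball. When $H$ varies, the same robot can converge at different rates in different directions. For the Reeds–Shepp car, the worst-case order among calm problems (Section III) is $k^{-1/2}$.

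Several ideas come from elsewhere. Floating bodies describe random polytopes in the work of Bárány and Larman [11]. Our volume estimates rest on the multi-parameter balls of Tao and Wright [12] and Street [13]. Greedy progress through thin regions appears in [10], and our tracking argument is Blackwell's [14]. Counting the transverse factors in a bracket is familiar from the Hermes condition for local controllability [17].

*Organization*: Section II develops the geometry, and Section III states the problem. Section IV bounds how fast a trajectory through the samples can advance in a given direction. Section V proves the convergence theorems, Section VI gives examples, and Section VII concludes. The lemmas of Section II are proved in the Appendix.

## II. Background Material

Consider the system
$$\dot x=\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\mathbb R^n,\quad n\ge3,$$
where some coordinates may be periodic. Write $g_a=\sum_i a_ig_i$ for $a\in\mathbb R^m$.

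Near the compact free space $\mathcal M_{\rm free}$, the $g_i$ are assumed smooth, linearly independent and bracket generating, with constant growth vector. Only points near $\mathcal M_{\rm free}$ will occur, so we may take the fields to be bounded with all their derivatives.

The positive constants $c,C$ depend only on the system and the planning problem, and may change from line to line. We write $\asymp$ for equality up to such constants, $|\cdot|$ for the Euclidean norm, and $\mu$ for volume.

### A. Cost and Distance

Let $U\subset\mathbb R^m$ be the unit ball of a norm $\|\cdot\|$. The cost of a trajectory is $\int\|u\|$, which is the least time needed to traverse it with controls in $U$. We assume that $U$ is either the Euclidean ball or a polytope. The first case, called the *Euclidean case*, includes arc length and smoothly weighted arc length, by a suitable choice of the frame $g_i$.

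Let $d$ be the induced distance and $B(p,r)$ its closed balls. Let $w_1\le\dots\le w_n$ be the weights: $w_j$ is the least length such that brackets of at most that length span at least $j$ dimensions. With $D=\sum_j w_j$, the ball-box theorem [16] gives $\mu(B(p,r))\asymp r^D$.

**Lemma II.1 (Stability).** *Let two trajectories start at the same point, with controls $u,\tilde u:[0,T]\to U$. If $|\int_0^s(u-\tilde u)|\le h$ for all $s$, then the trajectories stay within Euclidean distance $C_Th$ of each other.*

### B. Caps and Reachable Sets

Throughout, $\xi$ denotes a covector with $\max_{a\in U}\xi\cdot a=1$. The *cap* of depth $\varepsilon>0$ is
$$K(\xi,\varepsilon)=\{a\in U:\ \xi\cdot a\ge1-\varepsilon\}.$$
For a cap $K$, let $\|\cdot\|_K$ be the norm with unit ball $K^\pm=\operatorname{conv}(K\cup-K)$. The *excess* of a trajectory with respect to $\xi$ is $\int(\|u\|-\xi\cdot u)\ge0$.

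Define a $D$-linear form $\mathsf T_p$ on $\mathbb R^m$ as follows. Split its arguments into consecutive groups of sizes $w_1,\dots,w_n$. Turn each group $(a_1,\dots,a_w)$ into the bracket $[g_{a_1},[g_{a_2},\dots,g_{a_w}]]$, and take the determinant of the resulting $n$ vectors at $p$. Put
$$\Lambda_p(K)=\max_{a_1,\dots,a_D\in K}|\mathsf T_p(a_1,\dots,a_D)|,\qquad \Lambda_p^+(K)=\Lambda_p(K)+r\,(\operatorname{diam}K)^{n-1},$$
where $r$ is the connection radius. By multilinearity, $\Lambda_p(K)=\Lambda_p(K^\pm)$.

**Lemma II.2 (Caps).** *Let $K=K(\xi,\varepsilon)$ and $\lambda\ge1$.*

*(a) For all $u\in\mathbb R^m$, $\ \|u\|_K\le\|u\|+2(\|u\|-\xi\cdot u)/\varepsilon$.*

*(b) $\Lambda_p(K(\xi,\lambda\varepsilon))\le(2\lambda)^D\Lambda_p(K)$, and the same holds for $\Lambda_p^+$.*

*(c) $\Lambda_p(K)$ is continuous in $\varepsilon$, uniformly Lipschitz in $p$, and at least $c\min(\varepsilon,1)^D$.*

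*(d) $\Lambda_p(K(\xi,\lambda\varepsilon))\ge c\min\{\lambda\Lambda_p(K),1\}$.*

The next lemma refines the ball-box volume estimate to trajectories that head in a prescribed direction.

**Lemma II.3 (Reachable volume).** *Let $r$ be small and let $K$ be a cap of depth at least $r$.*

*(a) The set $R^+(p,K)$ reached from $p$ by controls with $\int\|u\|_K\le3r$ has volume at most $Cr^D\Lambda_p^+(K)$.*

*(b) The set $R^-(p,K)$ reached from $p$ by controls with values in $K$ and duration between $0.06r$ and $0.07r$ has volume at least $cr^D\Lambda_p(K)$.*

### C. Floating Bodies and the Exponent H

For small $t>0$, the *floating body* at $p$ is
$$U_t(p)=\{a\in U:\ \xi\cdot a\le1-\varepsilon\ \text{ whenever }\ \Lambda_p(K(\xi,\varepsilon))\le t\}.$$
By Lemma II.2(c), it contains $(1-Ct^{1/D})U$.

Complete a Euclidean unit vector $v\in\mathbb R^m$ to an orthonormal basis. Among the $D$-tuples of basis vectors on which $\mathsf T_p\neq0$, let $H(p,v)$ be the least number of entries different from $v$. This does not depend on the completion. Let $H_-$ and $H_+$ be the minimum and maximum of $H$ over all $v$ and all $p\in\mathcal M_{\rm free}$.

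In a nonzero determinant, every column except a single $g_v$ contains a transverse factor. The first $m$ columns must also use every basis vector. Hence
$$n-1\le H(p,v)\le D-1.$$

In the Euclidean case, let $\varepsilon_t(p,v)$ be the largest $\varepsilon\le1$ with $\Lambda_p(K(v,\varepsilon))\le t$, and put $\varepsilon_0=0$.

**Lemma II.4 (Shape of the floating body).** *Let $p\in\mathcal M_{\rm free}$ and $\varepsilon\le1$. Then $\Lambda_p(K(\xi,\varepsilon))\ge c\varepsilon^{H_+}$. In the Euclidean case,*
$$c\,\varepsilon^{H_+/2}\le\Lambda_p(K(v,\varepsilon))\le C\varepsilon^{H_-/2}.\tag{1}$$
*In that case, for small $t$ and all $p$ near $\mathcal M_{\rm free}$, we also have $ct\le\varepsilon_t\le\varepsilon_{2t}\le C\varepsilon_t$. Moreover, the ray through $v$ leaves $U_t(p)$ at a distance from the origin between $1-C\varepsilon_t(p,v)$ and $1-\varepsilon_t(p,v)$.*

## III. Problem Formulation

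A problem consists of the compact set $\mathcal M_{\rm free}$, an open goal $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$, and a start $x_{\rm init}$ outside the closure of the goal.

Let $\operatorname{sd}_A(x)=\operatorname{dist}(x,A^c)-\operatorname{dist}(x,A)$ be the Euclidean signed distance. A trajectory $x:[0,T]\to\mathbb R^n$ from $x_{\rm init}$ has *margin* $\delta\in\mathbb R$ if
$$\operatorname{sd}_{\mathcal M_{\rm free}}(x(s))\ge\delta\ \text{ for all }s,\qquad\operatorname{sd}_{\mathcal M_{\rm goal}}(x(T))\ge\delta.$$
Let $J(\delta)$ be the infimum of the cost at margin $\delta$. Then $J^*=J(0)>0$ is the optimal cost. Let $J_t(\delta)$ be the infimum of the duration $T$ over trajectories of margin $\delta$ with $u(s)\in U_t(x(s))$ almost everywhere.

*1) Assumptions on problem parameters:* We always assume that $J(\sigma_0)<\infty$ for some $\sigma_0>0$. Following the terminology of [18], we call a problem *calm* if $|J(\delta)-J^*|\le C|\delta|$ for small $|\delta|$.

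For $0<\sigma<\sigma_0$, the problem with *safety margin* $\sigma$ has free space $\{\operatorname{sd}_{\mathcal M_{\rm free}}\ge\sigma\}$ and goal $\{\operatorname{sd}_{\mathcal M_{\rm goal}}>\sigma\}$. Its cost function $J'$ satisfies
$$J(\sigma-h)\le J'(-h)\le J'(h)\le J(\sigma+h)\qquad(h>0).\tag{2}$$
Since $J$ is monotone, it is differentiable almost everywhere on $(0,\sigma_0)$. Thus **for any obstacles, almost every safety margin gives a calm problem**.

*2) Assumptions on the algorithms:* The vertex set consists of $x_{\rm init}$ and $N$ independent uniform samples from $\mathcal M_{\rm free}$. DPRM\* joins vertices at distance $d\le r$ by an optimal trajectory, if that trajectory is collision-free, and returns a cheapest graph path to the goal. DFMT\* grows a tree within the same graph. These are the versions with metric-ball neighborhoods used in the experiments of [1]. Let $J_N$ be the cost returned by either algorithm. Put
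$$k=Nr^D,\qquad\rho=r\log N.$$
Away from obstacles, the mean degree is comparable to $k$. We assume
$$\rho\to0,\qquad N\mu(B(p,2r/5))\ge\tfrac43\,\mu(\mathcal M_{\rm free})\log N\quad\text{for all }p\in\mathcal M_{\rm free}.\tag{R}$$

The radius of [1] is
$$r=4A_{\max}\left(\frac{(1+\eta)\mu(\mathcal M_{\rm free})\log N}{DN}\right)^{1/D},\qquad\eta\ge0,$$
where $\mu(B(p,s))\ge(s/A_{\max})^D$ for small $s$. It satisfies (R), because $(8/5)^D/D\ge4/3$ for $D\ge3$.

A *chain* is a trajectory made of pieces of cost at most $r$, each joining two vertices. The pieces need not be optimal. A *window* is a chain whose cost lies in $[\rho,\rho+r]$.

Both algorithms return chains with distinct vertices. In the other direction, we use the following fact.

**Lemma III.1 (Cost comparison [1], [4]).** *Suppose a chain leads from $x_{\rm init}$ to a vertex in the goal, and $B(y,r)\subset\mathcal M_{\rm free}$ for each of its vertices $y$. Then $J_N$ is at most the cost of the chain.*

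For DPRM\* this is immediate. For DFMT\* with metric balls, it is the deterministic claim in the proof of [1, Theorem VI.1].

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## IV. Directional Speed of Sampled Trajectories

This section proves a quantitative, two-sided counterpart to the probabilistic exhaustivity theorem of [1]. By Lemma II.3, a vertex has about $k\Lambda_p(K)$ neighbors that it can reach with controls in the cap $K$. If this number is small, a first-moment count excludes windows whose average control lies inside the cap. If it is at least one, a greedy walk keeps its average control in a cap of comparable depth. A window has at least $\log N$ pieces, which lets both statements hold at all vertices and in all directions simultaneously.

Let $\mathcal N$ consist of the pairs $(\xi',\varepsilon')$, where $\xi'$ belongs to an $r$-net of the dual unit sphere in the dual norm, and $\varepsilon'=2^jr\le4$ for an integer $j\ge0$. Then $|\mathcal N|=O(r^{-m})=O(N)$. Every $(\xi,\varepsilon)$ with $r\le\varepsilon\le1$ has an associated pair in $\mathcal N$ with $2\varepsilon\le\varepsilon'\le4\varepsilon$ and
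$$K(\xi,\varepsilon)\subset K(\xi',\varepsilon')\subset K(\xi,5\varepsilon).\tag{3}$$
For a trajectory of cost $\ell$, the excesses with respect to $\xi$ and $\xi'$ differ by at most $r\ell$.

**Theorem IV.1 (Speed limit).** *There is $c_0>0$ such that the following holds w.h.p. Take any window with distinct vertices, all but possibly the first being samples, and let $\ell$ be its cost. For every $\xi$ and $\varepsilon\in[r,1]$ such that $k\Lambda_y^+(K(\xi,\varepsilon))\le c_0$ at all its vertices $y$,*
$$\xi\cdot\int u\le(1-\varepsilon)\ell.$$

*Proof.* Suppose a window violates the conclusion, and pass to the associated pair $(\xi',\varepsilon')$. The excess of the window with respect to $\xi'$ is at most $2\varepsilon\ell\le2L\varepsilon'r$, where $L=\lceil\log N\rceil$. The window has at least $L$ pieces. Let $y_0,\dots,y_L$ be its first vertices. By (3) and Lemma II.2(b), each of them satisfies
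$$k\Lambda_y^+(K(\xi',\varepsilon'))\le Cc_0.\tag{4}$$

Let $\nu(y,y')$ be the least positive integer $\lambda$ with $y'\in R^+(y,K(\xi',\lambda\varepsilon'))$, or $\infty$ if there is none. By Lemma II.2(a), a piece of excess at most $\lambda\varepsilon'r$ has $\nu\le\lambda$. Therefore
$$\sum_{i=1}^L\nu(y_{i-1},y_i)\le3L.\tag{5}$$

For any $y$ satisfying (4), Lemmas II.3(a) and II.2(b) give
$$\frac{N}{\mu(\mathcal M_{\rm free})}\int e^{-\nu(y,y')}\,dy'\le Cc_0\sum_{\lambda\ge1}\lambda^De^{-\lambda}\le Cc_0.$$
Fix a pair in $\mathcal N$ and integrate successively over $y_L,\dots,y_1$. The expected number of sequences of distinct vertices satisfying (4) and (5), with $y_1,\dots,y_L$ samples, is at most $(N+1)e^{3L}(Cc_0)^L$. This is below $N^{-2}$ when $c_0$ is small. A union bound over $\mathcal N$ finishes the proof. ∎

Let $C_1=3\sup\{|g_a(x)|:a\in U,\ x\in\mathbb R^n\}$.

**Theorem IV.2 (Attainable speed).** *There is $C_2$ such that the following holds w.h.p. Let $p$ be any vertex whose Euclidean ball of radius $C_1\rho$ lies in $\mathcal M_{\rm free}$. Let $\max(r,1/k)\le\varepsilon\le1$, and suppose that $k\Lambda_y(K(\xi,\varepsilon))\ge1$ for all $y$ in that ball. Then some window from $p$, of cost $\ell$, satisfies*
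$$\xi\cdot\int u\ge(1-C_2\varepsilon)\ell.$$
*Each of its vertices $y$ has $B(y,r)\subset\mathcal M_{\rm free}$.*

*Proof.* The last assertion holds for every window from $p$, by the choice of $C_1$.

*Covering.* Let $Q=\{q:B(q,r)\subset\mathcal M_{\rm free}\}$. A maximal $r/20$-separated subset of $Q$ has $O(r^{-D})=O(N)$ points. By (R), the ball of radius $2r/5$ about any one of them is empty with probability at most $N^{-4/3}$. So w.h.p. every point of $Q$ is within distance $0.45r$ of a sample.

*The walk.* Fix $p$ and the associated pair $(\xi',\varepsilon')$. Choose an affine function $\tau$ with bounded gradient such that $d\tau(g_i(p))=\xi'_i$. Along a piece within distance $C_1\rho$ of $p$, the increment of $\tau$ is $\xi'\cdot\int u+O(\rho r)$.

At the current vertex $y$, examine the sets $R^-(y,K(\xi',\lambda\varepsilon'))$ for $\lambda=1,2,\dots$, as long as $\lambda\varepsilon'\le1/10$. For large $N$, they all lie in the slab
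$$0.05r\le\tau-\tau(y)\le0.075r.$$
Move to a sample in the first nonempty set, using controls in the corresponding cap. If all these sets are empty, move optimally to the sample in $B(y,r)$ with the least value of $\tau$ above the slab. If there is no such sample, the walk is *killed*. Stop once the total cost reaches $\rho$. Every step costs at least $0.04r$, so there are $O(\log N)$ steps.

On the covering event, the walk is never killed. Indeed, follow a control $a\in U$ with $\xi'\cdot a=1$ for time $0.55r$, and take a sample within distance $0.45r$ of the endpoint. This sample lies in $B(y,r)$ and has $\tau\ge\tau(y)+0.1r-o(r)$.

*The excess.* Replace the samples for the moment by a Poisson process on $\mathcal M_{\rm free}$ with mean total number $N$, revealed in increasing order of $\tau$. Each new slab lies above everything revealed earlier.

Let $Y$ be the excess of one step with respect to $\xi'$, divided by $\varepsilon'r$. If the set with index $\lambda$ contains a sample, then $Y\le\lambda$. Every index examined satisfies $\lambda\le1/\varepsilon'\le k$. Lemmas II.3(b) and II.2(d) therefore give
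$$\mathbb P(Y>\lambda\mid\text{past})\le e^{-c\lambda}\qquad\text{when }\lambda\varepsilon'\le1/10.$$
We always have $Y\le2/\varepsilon'$. Taking $\lambda=\lfloor s/20\rfloor$ thus shows that $\mathbb P(Y>s\mid\text{past})\le Ce^{-cs}$ for all $s$.

By the exponential Markov inequality, for a large constant $A$, the sum of the $Y$ over the walk exceeds $A\log N$ with probability at most $N^{-4}$. Sum over $\mathcal N$ and over the starting vertices, using the Mecke formula for the latter. The total failure probability is $O(N^{-2})$. Conditioning the process to have exactly $N$ points multiplies this by $O(\sqrt N)$.

Thus w.h.p. every such walk is a window whose excess with respect to $\xi$ is at most $A\varepsilon'\rho+r\ell\le C_2\varepsilon\ell$. ∎

## V. Convergence Rates of DPRM\* and DFMT\*

### A. The Main Theorems

The assumptions of Sections II and III remain in force. The arguments below are deterministic on the events of Section IV. Chains are parametrized by cost.

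**Theorem V.1 (Effective control set).** *Suppose that $k\le N^\theta$ for a fixed $\theta<1/(2D+1)$. Then w.h.p.*
$$J_{c/k}(-C\rho)\ \le\ J_N\ \le\ (1+C/k)\,J_{C/k}(C\sqrt\rho).$$

*Proof.* Since $k^2r=k^{(2D+1)/D}N^{-1/D}$, the quantity $k\sqrt\rho$ decays like a power of $N$. By Lemma II.2(c), moving $p$ by $O(\sqrt\rho)$ changes $k\Lambda_p(K)$ by $o(1)$, uniformly in $K$.

*Upper bound.* Put $C_3=2(2C_2)^D+1$, where we may assume $C_2\ge1$. Take a trajectory that nearly attains $J_{C_3/k}(C\sqrt\rho)$. Its duration is bounded, because $J(\sigma_0)<\infty$. Slow it down by the factor $1-C_2/k$, and call the result $x$, with control $u$ and duration $T$.

We build a chain with control $\tilde u$, one window at a time. Suppose it has reached the vertex $p$ at time $s\le T-2\rho$. Put
$$z=\int_0^s(u-\tilde u).$$
Assume inductively that this difference has been $O(\sqrt\rho)$ so far. By Lemma II.1, $|p-x(s)|=O(\sqrt\rho)$. If the constant in the margin is large, the ball of radius $C_1\rho$ about $p$ is free.

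Let $\xi$ be the positive multiple of $z$ of dual norm one, or any such covector if $z=0$. Let $\varepsilon$ be the least number $\ge1/k$ with $k\Lambda_p(K(\xi,\varepsilon))\ge2$. Then $r\le\varepsilon=O(k^{-1/D})$. Theorem IV.2 supplies a window whose average control $\bar u$ satisfies $\xi\cdot\bar u\ge1-C_2\varepsilon$.

During this window, $\xi\cdot u\le1-C_2\varepsilon$. If $\varepsilon=1/k$, this follows from the slowdown. Otherwise $k\Lambda_p(K(\xi,\varepsilon))=2$, so $k\Lambda_q(K(\xi,C_2\varepsilon))\le C_3$ at each point $q$ that $x$ visits during the window. The inequality then follows from the definition of the floating body.

The increment of $z$ over the window therefore has nonpositive inner product with $z$, and
$$|z_{\rm new}|^2\le|z|^2+C\rho^2.$$
There are at most $T/\rho$ windows. Hence $|z|\le C\sqrt\rho$ throughout, with a constant independent of the margin. This closes the induction.

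The chain stops at a time in $(T-2\rho,T]$, at a vertex within $O(\sqrt\rho)$ of $x(T)$. That vertex is in the goal, and Lemma III.1 gives $J_N\le T$.

*Lower bound.* By the upper bound, $J_N\le C$. Cut the returned path at vertices into windows, and discard a final remainder of cost less than $\rho$. On each window, replace the control by the constant $(1-r)\bar u$, where $\bar u$ is its average there. The integral of the control changes by $O(\rho)$ at all times. By Lemma II.1, the new trajectory stays within $O(\rho)$ of the old one, so it has margin $-C\rho$. Its duration is at most $J_N$.

Let $q$ be a point of the new trajectory, and suppose $k\Lambda_q(K(\xi,\varepsilon))\le c_0/2$. Then $\varepsilon\le1$ for large $N$. If $\varepsilon<r$, then $\xi\cdot(1-r)\bar u\le1-\varepsilon$ trivially. If $\varepsilon\ge r$, then $k\Lambda_y^+(K(\xi,\varepsilon))\le c_0$ at every vertex $y$ of the corresponding window, and Theorem IV.1 gives the same inequality. So the new control lies in $U_{c_0/(2k)}(q)$. ∎

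In the Euclidean case, the two bounds agree up to constants for almost every safety margin.

**Theorem V.2 (Order of the error).** *Consider the Euclidean case. For almost every $\sigma\in(0,\sigma_0)$, the problem with safety margin $\sigma$ has the following property. If (R) holds and $k\le N^\theta$ for a fixed $\theta<1/(2D+1)$, then w.h.p.*
$$J_N-J^*\ \asymp\ \inf_x\Big\{T-J^*+\int_0^T\varepsilon_{1/k}(x(s),u(s))\,ds\Big\}.\tag{6}$$
*Here $J_N$ and $J^*$ refer to that problem, and the infimum runs over its feasible trajectories with $|u|=1$.*

*Proof.* Let $W_t(\delta)$ be the infimum of $\int_0^T(1+\varepsilon_t(x,u))\,ds$ over trajectories with $|u|=1$ and margin $\delta$. In particular, $W_0=J$.

Fix a constant $a>0$. By Lemma II.4, the least time needed to traverse such a trajectory with controls in $U_{at}$ exceeds $T$ by an amount comparable to $\int\varepsilon_t$. Since $T-J(\delta)\ge0$, taking infima gives
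$$J_{at}(\delta)-J(\delta)\asymp W_t(\delta)-J(\delta).\tag{7}$$
Likewise, changing $t$ by a constant factor changes the right side by at most a constant factor.

We next remove the margins. Each $W_t$ is monotone and uniformly bounded on $[0,\sigma_0]$. For $h=2^{-j}$, it follows that
$$\int_h^{\sigma_0-h}\big(W_t(\sigma+h)-W_t(\sigma-h)\big)\,d\sigma\le Ch.$$
The set of $\sigma$ where the integrand exceeds $j^3h$ for some $t\in\{0,2^{-1},\dots,2^{-j}\}$ therefore has measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every $\sigma$ lies in only finitely many of these sets.

Fix such a $\sigma$ and pass to the problem with that safety margin. The inequalities (2) also hold for $W_t$. Choose dyadic numbers $t\asymp1/k$ and $h\asymp\sqrt\rho$, with $h$ exceeding the absolute values of both margins in Theorem V.1. Then $t\ge h$ for large $N$. On $[-h,h]$, both $J$ and $W_t$ vary by at most $Ch\log^3N=o(1/k)$.

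Theorem V.1 and (7) now give
$$c\,(W_t(0)-J^*)-o(1/k)\le J_N-J^*\le C\,(W_t(0)-J^*)+C/k.$$
Finally, $W_t(0)-J^*\ge c/k$, because $\varepsilon_t\ge ct$ and $J^*>0$. This proves (6). ∎

The last theorem makes the exponents explicit and allows larger radii.

**Theorem V.3 (Power laws).** *For a calm problem in the Euclidean case, and any radius satisfying (R), w.h.p.*
$$c\min\{k^{-2/H_-},(kr)^{-2/(n-1)}\}-C\rho\ \le\ J_N-J^*\ \le\ C\,(k^{-2/H_+}+\rho).$$
*In particular, if $H$ is constant and $k\rho\to0$, then w.h.p.*
$$J_N-J^*\asymp k^{-2/H}.$$
*If $H\equiv n-1$, the same conclusion holds whenever $\rho=o(k^{-2/H})$.*

*Proof.* *Upper bound.* Put $\varepsilon=\max(Ck^{-2/H_+},r)$. By (1) and $H_+\ge2$, Theorem IV.2 applies with this $\varepsilon$ in every direction. Take a nearly optimal trajectory of margin $C\rho$, and run it at speed $1-2C_2\varepsilon$. Track it as in Theorem V.1, with $\xi=z/|z|$.

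Let $b=\int\tilde u$ over the next window, whose cost is $\ell$. Then
$$|z-b|^2\le(|z|-\ell)^2+2C_2\varepsilon\ell|z|.$$
If $|z|\ge2\ell$, this implies $|z-b|\le|z|-(1-2C_2\varepsilon)\ell$. The target adds at most $(1-2C_2\varepsilon)\ell$ to this distance, so $|z|$ does not increase. If $|z|<2\ell$, it increases by at most $2\ell$.

Hence $|z|=O(\rho)$ throughout, and margin $C\rho$ suffices for the induction. We obtain $J_N\le(1+C\varepsilon)J(C\rho)$, and calmness gives the upper bound.

*Lower bound.* Put $\varepsilon=c\min\{k^{-2/H_-},(kr)^{-2/(n-1)}\}$. If $\varepsilon<r$, the claim follows from $J_N\ge J^*$, so assume $\varepsilon\ge r$. Caps of depth $\varepsilon$ have diameter $O(\sqrt\varepsilon)$. By (1), for small $c$ they satisfy $k\Lambda^+_y\le c_0$ at every $y\in\mathcal M_{\rm free}$.

By Theorem IV.1, every window of the returned path then has $|\int u|\le(1-\varepsilon)\ell$. Averaging the control over each window, as before, gives a trajectory of margin $-C\rho$ and cost at most $(1-\varepsilon)J_N$. Therefore $J_N\ge(1+\varepsilon)J(-C\rho)$, and calmness gives the lower bound.

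The final assertions follow because $H\ge2$ and $r\to0$. ∎

**Corollary V.4 (Tuning).** *For a calm problem, the following hold w.h.p.*

*(a) In the Euclidean case with $H$ constant, the radius of [1] gives $J_N-J^*\asymp(\log N)^{-2/H}$.*

*(b) In the Euclidean case, the radius $r=N^{-2/(2D+H_+)}$ gives $J_N-J^*=O(N^{-2/(2D+H_+)}\log N)$.*

*(c) For a polytope, in the range of Theorem V.1, $J_N-J^*=O(k^{-1/H_+})$.*

*Proof.* Parts (a) and (b) follow from Theorem V.3. For (c), Lemma II.4 gives $U_t(p)\supset(1-Ct^{1/H_+})U$ on $\mathcal M_{\rm free}$. Now apply Theorem V.1. ∎

### B. Discussion

The exponent $D$ determines how many neighbors a vertex has, while $H$ determines how many of them lie nearly straight ahead. Since $H<D$, the exponent $2/H$ is more than twice the one given by the dispersion argument. Even so, part (a) shows that the standard radius needs $\exp(\Theta(\epsilon^{-H/2}))$ samples to reach error $\epsilon$. Part (b) shows that a polynomial number suffices with a larger radius. We do not claim that the rate in (b) is optimal among all radii.

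The lower bounds use only that the output is a chain through the samples. They therefore apply to every graph search and every local planner whose edges have cost $O(r)$. This includes the versions of the algorithms in [1] that use box neighborhoods.

The smallest value, $H(p,v)=n-1$, is that of a holonomic robot. It occurs exactly when the brackets $(\operatorname{ad}g_v)^jg_i$ span the tangent Carnot algebra at $p$. Equivalently, the straight line in direction $v$ is not abnormal in the tangent group. For a given mean degree in the range of Theorem V.2, differential constraints thus worsen the order of the error only through abnormal directions.

Theorem V.1 needs no calmness. Calmness, or a generic safety margin, is used only to compare the perturbed problems with the original one. Such a comparison is delicate in general, since trajectories along even a smooth obstacle boundary can resist approximation [19].

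## VI. Examples

*1) Systems with constant $H$.* In each of the following cases, $H$ can be read from a basis of brackets. For growth vector $(2,3,5)$, for example, let $e\perp v$. The basis
$$g_v,\quad g_e,\quad[g_v,g_e],\quad[g_v,[g_v,g_e]],\quad[g_e,[g_v,g_e]]$$
is forced up to signs and has $0+1+1+1+2=5$ transverse factors. The last column below applies to calm problems in the Euclidean case with $k\rho\to0$.

| System | $n$ | $D$ | $H$ | Order of the error |
|---|---|---|---|---|
| Differential drive | $3$ | $4$ | $2$ | $k^{-1}$ |
| Contact system | $n$ | $n+1$ | $n-1$ | $k^{-2/(n-1)}$ |
| Growth vector $(2,3,5)$ | $5$ | $10$ | $5$ | $k^{-2/5}$ |
| Free step two, $m$ inputs | $m(m+1)/2$ | $m^2$ | $m(m-1)$ | $k^{-2/(m(m-1))}$ |

*2) Chained form.* Take the Euclidean case with
$$g_1=\partial_1+x_2\partial_3+\dots+x_{n-1}\partial_n,\qquad g_2=\partial_2.$$
Here $\mathsf T_p$ does not depend on $p$. If $v_1\ne0$, then $H=n-1$. Every bracket containing $g_2$ twice vanishes, so $H=1+(n-1)(n-2)/2$ for $v=\pm(0,1)$.

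Start at the origin of a large free box, with goal $\{v\cdot(x_1,x_2)>1\}$. Every control in $U_t$ has $v\cdot u\le1-\varepsilon_t(v)$. By Lemma II.4, the control $(1-C\varepsilon_t(v))v$ belongs to $U_t$. Also $\varepsilon_t(v)\asymp t^{2/H(v)}$, by (9) in the Appendix. In the range of Theorem V.1, the error therefore has order $k^{-2/H(v)}$.

For $n=4$, this is $k^{-1/2}$ when $v=\pm(0,1)$, and $k^{-2/3}$ for every other fixed direction. Thus both exponents in Theorem V.3 occur for a single system.

*3) Reeds–Shepp car.* Take coordinates $(x_1,x_2,\vartheta)$, the fields $g_1=(\cos\vartheta,\sin\vartheta,0)$ and $g_2=(0,0,1)$, and $U=[-1,1]^2$. Then $d$ is the Reeds–Shepp distance for unit turning radius [20]. Since $H_+=2$, Corollary V.4(c) gives error $O(k^{-1/2})$ for every calm problem.

This order is attained. Start at $(0,0,\pi/4)$ in a large free box. Put $f=x_1-\vartheta+\sin\vartheta$, and take the goal $\{f>f(x_{\rm init})+1/4\}$. Then
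$$\dot f=\xi\cdot u,\qquad\xi=(\cos\vartheta,\ \cos\vartheta-1).$$
Up to time $1/2$, this covector has dual norm one, and both of its components are bounded away from zero. The control $(1,-1)$ shows that $J^*=1/4$ and that the problem is calm.

The caps $K(\xi,\varepsilon)$ have diameter $O(\varepsilon)$, so $\Lambda_p=O(\varepsilon^2)$. Controls in $U_t$ therefore satisfy $\dot f\le1-c\sqrt t$. Theorem V.1 gives $J_N-J^*\ge ck^{-1/2}$. At the radius of [1], the error on this problem has order $(\log N)^{-1/2}$.

## VII. Conclusions

For regular driftless systems with ball or polytope control sets, a sparse random roadmap behaves like a robot whose control set has lost its caps of bracket volume below about $1/k$. For arc length and almost every safety margin, this determines the cost error of DPRM\* and DFMT\* up to constants. It answers the tuning question of [1] in that range of radii.

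Three questions remain open. The first is whether $k^{2/H}(J_N-J^*)$ converges when $H$ is constant. The second is the best rate at radii so large that the clearance term dominates. The third is the form of the floating body at singular configurations and for systems with drift.

## References

[1] E. Schmerling, L. Janson, and M. Pavone, "Optimal sampling-based motion planning under differential constraints: the driftless case," *Proc. ICRA*, 2015. arXiv:1403.2483.

[2] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, 2011.

[3] S. Karaman and E. Frazzoli, "Sampling-based optimal motion planning for non-holonomic dynamical systems," *Proc. ICRA*, 2013.

[4] L. Janson, E. Schmerling, A. Clark, and M. Pavone, "Fast marching tree: a fast marching sampling-based method for optimal motion planning in many dimensions," *Int. J. Robotics Research*, 2015.

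[5] L. Janson, B. Ichter, and M. Pavone, "Deterministic sampling-based motion planning: optimality, complexity, and performance," *Int. J. Robotics Research*, 2018. arXiv:1505.00023.

[6] L. Palmieri, L. Bruns, M. Meurer, and K. O. Arras, "Dispertio: optimal sampling for safe deterministic motion planning," *IEEE Robotics and Automation Letters*, 2020.

[7] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," *Proc. ICRA*, 2020. arXiv:1909.06363.

[8] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," arXiv:1607.06966.

[9] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: coverage, complexity, and computation," arXiv:2608.26314.

[10] J. Díaz, D. Mitsche, G. Perarnau, and X. Pérez-Giménez, "On the relation between graph distance and Euclidean distance in random geometric graphs," *Adv. Appl. Probab.*, 2016.

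[11] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, 1988.

[12] T. Tao and J. Wright, "$L^p$ improving bounds for averages along curves," *J. Amer. Math. Soc.*, 2003.

[13] B. Street, "Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius," *Rev. Mat. Iberoam.*, 2011.

[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[15] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, 1974.

[16] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[17] H. J. Sussmann, "Lie brackets and local controllability: a sufficient condition for scalar-input systems," *SIAM J. Control Optim.*, 1983.

[18] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

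[19] N. Augier, M. Korda, and R. Rios-Zertuche, "Young measure relaxation gaps for controllable systems with smooth state constraints," arXiv:2503.13776.

[20] H. J. Sussmann and G. Tang, "Shortest paths for the Reeds–Shepp car: a worked out example of the use of geometric techniques in nonlinear optimal control," Report SYCON-91-10, Rutgers University, 1991.

## Appendix

### Proof of Lemma II.1

Call the trajectories $x$ and $\tilde x$. Then
$$x(s)-\tilde x(s)=\sum_i\int_0^s(u_i-\tilde u_i)\,g_i(x)+\sum_i\int_0^s\tilde u_i\,\big(g_i(x)-g_i(\tilde x)\big).$$
Integration by parts bounds the first sum by $C(1+T)h$. Gronwall's inequality finishes the proof. ∎

### Proof of Lemma II.2

Choose $a\in U$ with $\xi\cdot a=1$. By convexity,
$$K(\xi,\lambda\varepsilon)\subset a+\lambda(K-a)\subset2\lambda K^\pm.\tag{8}$$
For (a), take $\|u\|=1$. If $u\in K$, the claim is trivial. Otherwise apply (8) with $\lambda=(1-\xi\cdot u)/\varepsilon$.

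Part (b) and continuity in $\varepsilon$ also follow from (8). The Lipschitz bound holds because $\mathsf T_p$ is smooth in $p$. The lower bound in (c) follows from (b), since $K(\xi,2)=U$ and $\Lambda_p(U)\ge c$.

For (d), first consider the Euclidean case, with $\xi=v$ and $\varepsilon\le1$. Let $v,e_2,\dots,e_m$ be an orthonormal basis. The cap contains $v$ and the points $(1-\varepsilon)v\pm\sqrt\varepsilon e_i$. Each of its points has transverse component at most $\sqrt{2\varepsilon}$. Hence $K^\pm$ is comparable to the convex hull of $\pm v$ and the $\pm\sqrt\varepsilon e_i$. By multilinearity,
$$\Lambda_p(K(v,\varepsilon))\asymp\sum_{j=n-1}^{D-1}\beta_j\,\varepsilon^{j/2},\tag{9}$$
where $\beta_j$ is the sum of $|\mathsf T_p|$ over the basis tuples with $j$ transverse entries. Since $n-1\ge2$, this proves (d) when $\lambda\varepsilon\le1$. When $\lambda\varepsilon>1$, use (c).

Now let $U$ be a polytope. For each vertex $b$, put $\omega_b=\min\{1,\varepsilon/(1-\xi\cdot b)\}$. The point $a+\omega_b(b-a)$ lies in $K$, so $\omega_bb\in2K^\pm$. Conversely, when a point of $K$ is written as a convex combination of vertices, the coefficient of $b$ is at most $\omega_b$. Therefore
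$$\Lambda_p(K)\asymp\max_{b_1,\dots,b_D}|\mathsf T_p(b_1,\dots,b_D)|\prod_i\omega_{b_i},$$
where the maximum runs over tuples of vertices.

In a maximizing tuple, $b_1,\dots,b_m$ are linearly independent. If all of them lie in $K(\xi,\lambda\varepsilon)$, the symmetric hull of that cap contains $cU$, so its bracket volume is at least $c$. Otherwise, replacing $\varepsilon$ by $\lambda\varepsilon$ multiplies one factor $\omega_{b_i}$ by $\lambda$ and decreases none. Both cases give (d). ∎

### Proof of Lemma II.3

We use two published results.

**Street's theorem** [13, Theorem 4.1]. *Let smooth fields $Z_1,\dots,Z_q$ on $\mathbb R^n$ span at $p$ and satisfy $[Z_i,Z_j]=\sum_l c_{ij}^lZ_l$. Suppose the $Z_j$ and the $c_{ij}^l$ are bounded with all their derivatives. Let $\Delta$ be the largest absolute determinant of $n$ of the fields at $p$. Then there is a smooth injective map $\Phi$ from a ball about $0$ into $\mathbb R^n$, with $\Phi(0)=p$, such that:*

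1. *$|\det d\Phi|\asymp\Delta$;*
2. *for some $b_0>0$, the image contains the endpoint of every path from $p$ with velocity $\sum_j\alpha_jZ_j$ and $\int\sum_j|\alpha_j|\le b_0$;*
3. *the pullbacks $\Phi^*Z_j$ are bounded with all their derivatives.*

*The radius of the ball, $b_0$, and all the bounds depend only on $n$, $q$ and the assumed upper bounds.*

**Krener's theorem** [15]. *If a family of smooth fields is bracket generating at $0\in\mathbb R^n$, then it has members $Y_1,\dots,Y_n$ such that*
$$(t_1,\dots,t_n)\mapsto e^{t_nY_n}\circ\dots\circ e^{t_1Y_1}(0)$$
*has rank $n$ at some positive times, which can be taken arbitrarily small.*

Choose $a_1,\dots,a_m\in K$ with the largest absolute determinant. By Cramer's rule, every point of $K^\pm$ is a combination of them with coefficients in $[-1,1]$.

For $R\le1$, put $X_i=Rg_{a_i}$. Let the $Z_j$ be the right-nested brackets of the $X_i$ of length at most $2D$, together with the auxiliary fields $R^{2D}\partial_1,\dots,R^{2D}\partial_n$. A bracket of two members of this list is either an integer combination of listed brackets, or $R^{2D}$ times a field with uniformly bounded derivatives. Street's theorem therefore applies, uniformly in $p$, $K$ and $R$.

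We estimate $\Delta$. Brackets of lengths $l_1\le\dots\le l_n$ can be independent only if $l_j\ge w_j$ for all $j$. So a nonzero determinant of brackets has total length at least $D$. Those of total length exactly $D$ have maximum comparable to $R^D\Lambda_p(K)$.

Before scaling by $R$, every determinant of brackets is $O((\operatorname{diam}K)^{n-1})$. Indeed, brackets of length at least two are $O(\operatorname{diam}K)$, and so are the differences between the $g_{a_i}$. Determinants containing an auxiliary field are $O(R^{2D})$. Hence
$$cR^D\Lambda_p(K)\le\Delta\le CR^D\Lambda_p(K)+CR^{D+1}(\operatorname{diam}K)^{n-1}+CR^{2D}.\tag{10}$$

(a) Take $R=3mr/b_0$. Then $R^+(p,K)$ lies in the image of $\Phi$, whose volume is $O(\Delta)$. By (8), $\operatorname{diam}K\ge cr$. Since $D\ge n$, the last term of (10) is absorbed by the preceding one. This gives the bound $Cr^D\Lambda_p^+(K)$.

(b) Take $R=r$. By Lemma II.2(c), $r^D\Lambda_p(K)\ge cr^{2D}$. So some determinant formed from brackets alone is at least $c\Delta$.

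The families $(\Phi^*X_i)$ thus form a precompact set in $C^\infty_{\rm loc}$, and every family in its closure is bracket generating at $0$. For each family in the closure, Krener's theorem gives a composition of forward flows that has rank $n$, stays near $0$, and has total time below $0.01$. By the inverse function theorem, its image has volume bounded below, uniformly over nearby families. Compactness makes this bound uniform over all the families.

Applying $\Phi$, we obtain a set of volume at least $c\Delta$ that is reached with controls in $K$ in time below $0.01r$. Follow these controls by the constant control $a_1$ for time $0.06r$. This changes volume by a bounded factor and maps the set into $R^-(p,K)$. Now use the lower bound in (10). ∎

### Proof of Lemma II.4

In (9), $\beta_j=0$ for $j<H_-$. Also $\sum_{j\le H_+}\beta_j\ge c$, by compactness of $\mathcal M_{\rm free}$ and of the set of orthonormal bases. This proves (1).

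For either type of $U$, the cap contains $a+(\varepsilon/2)(U-a)$, with $a$ as in (8). So $K^\pm$ contains both $a$ and $(\varepsilon/2)U$. Using a basis with $v=a/|a|$ gives
$$\Lambda_p(K)\ge c\sum_j\beta_j\varepsilon^j\ge c\varepsilon^{H_+}.$$

Return to the Euclidean case. By (9), $\Lambda_p(K(v,\varepsilon))\le C\varepsilon$, so $\varepsilon_t\ge ct$. For small $t$, continuity gives $\Lambda_p(K(v,\varepsilon_t))=t$. Lemma II.2(d) then gives $\varepsilon_{2t}\le C\varepsilon_t$.

We next show that for all unit vectors $v,v'$,
$$\varepsilon_t(p,v')\le C\varepsilon_t(p,v)+\tfrac14|v-v'|^2.\tag{11}$$
Write $\varepsilon$ and $\varepsilon'$ for the depths at $v$ and $v'$. Put $\lambda=\max\{\lambda_0,|v-v'|^2/\varepsilon\}$, where $\lambda_0$ is a large constant.

For $|a|\le1$, we have $1-v'\cdot a\le2(1-v\cdot a)+|v-v'|^2$. Hence $K(v,\lambda\varepsilon)\subset K(v',3\lambda\varepsilon)$. For small $t$, we also have $\lambda t\le4t/\varepsilon\le C$. Parts (d) and (b) of Lemma II.2 now give
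$$c\lambda t\le\Lambda_p(K(v',3\lambda\varepsilon))\le\big(2\max\{1,3\lambda\varepsilon/\varepsilon'\}\big)^D\,t.$$
If $\lambda_0$ is large, this forces $\varepsilon'\le\lambda\varepsilon/4$, which proves (11).

By definition, $sv\in U_t(p)$ implies $s\le1-\varepsilon_t(p,v)$. Conversely, let $s=1-2C\varepsilon_t(p,v)$, with $C$ as in (11). If $v'\cdot v>0$, then
$$v'\cdot sv=s\Big(1-\tfrac12|v-v'|^2\Big)\le1-C\varepsilon_t(p,v)-\tfrac14|v-v'|^2\le1-\varepsilon_t(p,v').$$
If $v'\cdot v\le0$, then $v'\cdot sv\le1-\varepsilon_t(p,v')$ trivially. Thus $sv\in U_t(p)$. ∎
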